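\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Bounded Approximation in Decision-Dependent Games from Two Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bounded approximation theorem of
Wood, Zamzam, and Dall'Anese, which compares a player's true cost in a
decision-dependent game with the cost induced by a learned distributional
map. The original argument bounds the empirical gradient uniformly by
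means of two nets. Here, two random points are drawn from the parameter
set, and the probability of a single inequality is estimated in two ways.
The only concentration result needed is a scalar Chernoff bound. The
theorem is obtained with its stated constant, and the dependence on the
smoothness modulus and on the radius of the parameter set is removed.
\end{abstract}

\section{INTRODUCTION}

In many stochastic games, the data react to the decisions of the players.
The demand seen by a charging station, for instance, depends on its own
price and on the prices of its competitors. This feedback is modeled by a
\emph{distributional map} $x\mapsto D_i(x)$
\cite{perdomo,narang}, so that player $i$ incurs the cost
\begin{equation}
\label{eqn:cost}
    F_i(x) := \underset{z_i\sim D_i(x)}{\bbE} f_i(x,z_i)
\end{equation}
at the joint decision $x$. Since $D_i$ is typically unknown, Wood, Zamzam,
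and Dall'Anese \cite{wood} fit a parametric model $D_{\hat\beta_i}$ by
empirical risk minimization (ERM), and then solve the game defined by the
fitted models. Their main result \cite[Theorem~5]{wood} bounds the error in
each cost by a misspecification term plus a statistical term.

The difficulty lies in bounding the distance from $\hat\beta_i$ to the
population minimizer. Only the expected risk is strongly convex. The
empirical risk is merely convex, and may be flat over large regions. In
\cite{wood}, this is handled by controlling the empirical gradient at every
parameter and in every direction.

We avoid uniform control altogether. If the empirical minimizer is far from
its target, then convexity forces a certain inequality to hold for a
quantifiable fraction of all pairs of parameters. For each fixed pair, that
inequality is a large deviation of a scalar sample mean. Fubini's theorem
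compares the two statements.

\subsection{RELATED WORK}

\emph{Decision-Dependent Data.} Distributional maps were introduced in
performative prediction by Perdomo et al.\ \cite{perdomo}, and studied in
games by Narang et al.\ \cite{narang}. The plug-in approach is due to Lin
and Zrnic \cite{lin}, who obtain the same rate for one player under
assumptions on the Hessian of the loss. The passage from parameter error to
cost error in Appendix~\ref{ap:main} follows \cite{lin,wood}. The estimation
bound in \cite[Lemma~2 and Theorem~3]{wood} is the closest work to ours. It
combines a net of the sphere, a net of the parameter set, Lipschitz
interpolation of gradients, Bernstein's inequality with a union bound, and a
perturbation bound for the optimality conditions.

\emph{Empirical Risk Minimization.} For convex Lipschitz losses, Carmon,
Livni, and Yehudayoff \cite{carmon} bypass uniform convergence by applying a
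union bound to Bregman divergences on a net. Localization and chaining yield
sharp rates under other hypotheses \cite{oliveira,zekhnini}. The stability
bound of \cite{klochkov} for stochastic convex optimization requires each
individual loss to be strongly convex, which is not assumed here.

\emph{Volume Arguments.} Shrinking a convex set toward an optimizer produces
a set of near-optimal points whose volume is known. We take this idea from
the analysis of universal portfolios by Blum and Kalai \cite{blum}; see also
Hazan, Agarwal, and Kale \cite{hazan}. Integrating a pointwise tail bound
against a fixed measure, in place of a union bound, is the principle behind
PAC-Bayesian inequalities \cite{mcallester,catoni}. What we add is the
two-point test in \eqref{eqn:flag}, which turns these ideas into a bound on
the parameter error. We are not aware of an earlier use of this test.

\subsection{CONTRIBUTIONS}
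\begin{itemize}
    \item[(i)] We give a self-contained proof of \cite[Theorem~5]{wood}
    that uses no net, no union bound, and no uniform convergence.
    \item[(ii)] We prove the theorem with the constant $4\theta_i/\mu_i$,
    which never exceeds the constant stated in \cite{wood}.
    \item[(iii)] We weaken Lipschitz continuity of the loss gradient to
    continuity, and we allow every sample size $m\geq2$.
\end{itemize}

\subsection{ORGANIZATION}
Section~\ref{sec:prelim} fixes notation and records a scalar tail bound.
Section~\ref{sec:learning} states the estimation and approximation results,
and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Notation and Preliminaries}
\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean
inner product and norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural. The
uniform distribution on a compact convex set is normalized Lebesgue measure
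within its affine hull.

\subsection{Probability measures}
Following the tail convention of \cite{wood}, a random vector $V$ is
sub-exponential with parameter $\theta>0$ if
\begin{equation}
\label{eqn:subexp}
    \bbP(|\langle u,V\rangle|\geq s)\leq 2e^{-s/\theta}
\end{equation}
for all unit vectors $u$ and all $s\geq0$. For probability measures with
finite first moments, the Wasserstein-$1$ distance $W_1(\nu,\nu')$ is the
supremum of $\int h\,d\nu-\int h\,d\nu'$ over $1$-Lipschitz functions $h$.

The next lemma is the usual moment argument for Bernstein's inequality
\cite[Ch.~2]{boucheron}, with constants suited to our purpose.

\begin{lemma}[Scalar Tail Bound]
\label{lem:scalar}
Let $X_1,\dots,X_m$ be independent copies of a random variable $X$. Suppose
that $\bbE X\geq t>0$ and that $\bbE|X|^p\leq 2\,p!$ for all integers
$p\geq2$. Then,
\[
    \bbP(X_1+\dots+X_m\leq0)\leq e^{-mt^2/10}.
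\]
\end{lemma}

The proof is in Appendix~\ref{ap:scalar}.

\subsection{Games}
There are $n$ players. Player $i$ selects $x_i\in\cX_i$, the joint decision
$x$ lies in $\cX=\prod_{i=1}^n\cX_i$, and the costs are given by
\eqref{eqn:cost}. Each player models $D_i$ within a hypothesis class
$\{D_{\beta_i}:\beta_i\in\cB_i\}$, where $\cB_i\subseteq\real^{\ell_i}$. The
parameter $\beta_i$ induces the cost
\[
    F_{\beta_i}(x):=\underset{z_i\sim D_{\beta_i}(x)}{\bbE}f_i(x,z_i).
\]

\section{Learning the Distributional Map}
\label{sec:learning}

Let $\xi_i=(x,z_i)$, where $x$ is drawn from a fixed sampling distribution
and $z_i\sim D_i(x)$. Player $i$ observes $m$ independent copies
$\xi_i^{(1)},\dots,\xi_i^{(m)}$. A loss $R_i(\xi_i,\beta)$ defines the
expected and empirical risks
\[
    R_i(\beta)=\bbE R_i(\xi_i,\beta),\qquad
    \hat R_i(\beta)=\frac1m\sum_{j=1}^m R_i(\xi_i^{(j)},\beta),
\]
and we take $\beta_i^*\in\argmin_{\cB_i}R_i$ and any
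$\hat\beta_i\in\argmin_{\cB_i}\hat R_i$.

\subsection{Parameter Estimation for Regular Problems}

\begin{definition}[Regularity]
\label{def:regular}
The learning problem of player $i$ is \emph{regular} if:
\begin{itemize}
    \item[(a)] $R_i$ is $\mu_i$-strongly convex and $\hat R_i$ is convex.
    \item[(b)] $\beta\mapsto\nabla_\beta R_i(\xi_i,\beta)$ is continuous for
    every realization of $\xi_i$.
    \item[(c)] $\cB_i$ is convex and compact.
    \item[(d)] $\nabla_\beta R_i(\xi_i,\beta)$ is sub-exponential with
    parameter $\theta_i$ for each $\beta\in\cB_i$.
\end{itemize}
\end{definition}

In \cite[Definition~1]{wood}, the gradient in (b) is required to be
$L_{\beta_i}$-Lipschitz, and the other conditions are the same. Every problem
that is regular there is thus regular here. The core of the paper is the
following estimate.

\begin{lemma}[Two-Point Bound]
\label{lem:twopoint}
Suppose that the learning problem of player $i$ is regular. Set $M=1.7$ and
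$\Delta_i=(\mu_i/\theta_i)\norm{\hat\beta_i-\beta_i^*}$. Then
$\Delta_i\leq M$, and for all $t,\lambda>0$,
\begin{multline}
\label{eqn:twopoint}
    \bbP\left(\Delta_i>t+\sqrt{\lambda}\,(M+t)+2M\lambda\right)\\
    \leq 2\,(1+1/\lambda)^{\ell_i}\,e^{-mt^2/10}.
\end{multline}
\end{lemma}

The proof is in Appendix~\ref{ap:twopoint}. Define
\[
    \zeta_i(m,\delta):=\sqrt{\frac{\log(m)\,(\ell_i+\log(1/\delta))}{m}}.
\]
Taking $\lambda=1/m$ and $t$ a large constant multiple of $\zeta_i(m,\delta)$
in \eqref{eqn:twopoint} already gives the rate of \cite{wood}. A slightly
more careful choice gives the constant as well.

\begin{theorem}[ERM Approximation]
\label{thm:erm}
Suppose that the learning problem of player $i$ is regular, and let $m\geq2$
and $\delta\in(0,1/2)$. With probability at least $1-\delta$,
\begin{equation}
\label{eqn:erm}
    \norm{\hat\beta_i-\beta_i^*}\leq\frac{4\theta_i}{\mu_i}\,\zeta_i(m,\delta).
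\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:erm}.

\subsection{Bounding the Approximation Error}

\begin{definition}[Misspecification and Sensitivity, \cite{lin,wood}]
The hypothesis class of player $i$ is \emph{$\eta_i$-misspecified} if
\[
    W_1(D_{\beta_i^*}(x),D_i(x))\leq\eta_i
\]
for all $x\in\cX$. It is \emph{$\varepsilon_i$-sensitive} if
\[
    W_1(D_{\beta}(x),D_{\beta'}(x))\leq\varepsilon_i\norm{\beta-\beta'}
\]
for all $x\in\cX$ and all $\beta,\beta'\in\cB_i$.
\end{definition}

\begin{theorem}[Bounded Approximation]
\label{thm:main}
Fix $i\in[n]$, $m\geq2$, and $\delta\in(0,1/2)$. Assume that:
\begin{itemize}
    \item[(i)] The hypothesis class is $\eta_i$-misspecified and
    $\varepsilon_i$-sensitive.
    \item[(ii)] The learning problem is regular.
    \item[(iii)] $f_i(x,\cdot)$ is $L_{z_i}$-Lipschitz for every $x\in\cX$.
\end{itemize}
Then, with probability at least $1-\delta$, simultaneously for all $x\in\cX$,
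\begin{equation}
\label{eqn:main}
    |F_{\hat\beta_i}(x)-F_i(x)|\leq\eta_iL_{z_i}
    +L_{z_i}\varepsilon_i\,\frac{4\theta_i}{\mu_i}\,\zeta_i(m,\delta).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. Theorem~5 of \cite{wood} asserts
\eqref{eqn:main} with $4\theta_i/\mu_i$ replaced by
\[
    C_i'=(4/\mu_i)\max\{L_{\beta_i}/15r_i,\ \theta_i\},
\]
where $r_i$ bounds the norm on $\cB_i$. It inherits from
\cite[Theorem~3]{wood} the conditions $\delta\in(0,1/2)$ and
$m/\log m\geq2(\ell_i+\log(1/\delta))$. Since $C_i'\geq4\theta_i/\mu_i$,
Theorem~\ref{thm:main} implies that statement in full.

Our argument also justifies the value of $C_i'$. The calculation in
\cite[Appendix~A]{wood} does not carry through the factor $2$ from the net of
the sphere, nor the term $2\ell_i\log(15r_i)$ produced by its choice of net
radius. Neither term arises below.

\section{CONCLUSIONS}
\label{sec:conclusions}

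We proved the bounded approximation theorem of \cite{wood} by testing the
empirical risk on two random points. The dimension enters only through the
volume of a shrunken copy of the parameter set. As a result, the guarantee
does not depend on the smoothness modulus or on the radius of that set. We
make no claim that the factor $\sqrt{\log m}$ is necessary, and the
optimization phase of \cite{wood} is unchanged.

\section*{APPENDIX}
\setcounter{subsection}{0}
\makeatletter
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\p@subsection}{}
\makeatother

The player index is omitted throughout.

\subsection{Proof of Lemma~\ref{lem:scalar}}
\label{ap:scalar}

Let $s=t/(4+t)$. Expanding the exponential gives
\begin{align*}
    \bbE e^{-sX}&\leq1-st+\frac{2s^2}{1-s}=1-\frac{t^2}{8+2t}\\
    &\leq\frac{1-t^2/20}{1+t^2/20}\leq e^{-t^2/10}.
\end{align*}
The second line uses $8+2t\leq10+t^2/2$, and then
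$(1-w)/(1+w)\leq e^{-2w}$ for $w\geq0$. Markov's inequality, applied to
$e^{-s(X_1+\dots+X_m)}$, finishes the proof. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:twopoint}}
\label{ap:twopoint}

Replace $\beta$ by $(\mu/\theta)(\beta-\beta^*)$ and multiply the loss by
$\mu/\theta^2$. We may then assume that $\beta^*=0$ and $\mu=\theta=1$, so
that $\Delta=\norm{\hat\beta}$.

For $\beta\in\cB$ and a unit vector $u$, let
$Y=\langle u,\nabla_\beta R(\xi,\beta)\rangle$. Integrating
\eqref{eqn:subexp} yields
\begin{equation}
\label{eqn:moments}
    \bbE|Y|^p\leq2\,p!,\qquad
    \bbE|Y|\leq\int_0^\infty\!\min\{1,2e^{-s}\}\,ds<M,
\end{equation}
the integral being $1+\log2$. These bounds and (b) permit differentiation
under the expectation, so that
$\nabla R(\beta)=\bbE\nabla_\beta R(\xi,\beta)$. By \eqref{eqn:moments},
strong convexity, and the optimality of $0$, every $\beta\in\cB$ satisfies
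\begin{equation}
\label{eqn:basic}
    \norm{\nabla R(\beta)}\leq M,\qquad
    \langle\nabla R(\beta),\beta\rangle\geq\norm{\beta}^2.
\end{equation}
Hence $\norm{\beta}\leq M$ on $\cB$, which is the first claim.

Put $\rho=t+\sqrt\lambda\,(M+t)$. Call a pair $(b,y)\in\cB\times\cB$
\emph{flagged} if $\norm{b}\geq\rho$ and
\begin{equation}
\label{eqn:flag}
    (1+\lambda)\hat R(b)\leq\hat R(c)+\lambda\hat R(y),
    \qquad c:=\frac{t\,b}{\norm{b}}.
\end{equation}
The point $c$ lies on the segment from $0$ to $b$, and thus in $\cB$. Let
$\Phi$ be the probability, given the sample, that two independent uniform
points $b,y\in\cB$ form a flagged pair.

\emph{A distant minimizer flags many pairs.} Fix a sample for which
$\norm{\hat\beta}>\rho+2M\lambda$. The set
$S=(\hat\beta+\lambda\cB)/(1+\lambda)$ is contained in $\cB$, and
$\bbP(b\in S)\geq(1+1/\lambda)^{-\ell}$. Conditionally on $b\in S$, we have
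$(1+\lambda)b=\hat\beta+\lambda y'$, where $y'$ is uniform on $\cB$ and
independent of $y$. Then
$\norm{b-\hat\beta}=\lambda\norm{y'-b}\leq2M\lambda$, so $\norm{b}\geq\rho$.
Convexity and the minimality of $\hat\beta$ give
\[
    (1+\lambda)\hat R(b)\leq\hat R(\hat\beta)+\lambda\hat R(y')
    \leq\hat R(c)+\lambda\hat R(y').
\]
By symmetry, $\hat R(y')\leq\hat R(y)$ with conditional probability at least
$1/2$. Therefore,
\begin{equation}
\label{eqn:lower}
    \norm{\hat\beta}>\rho+2M\lambda
    \ \Longrightarrow\ \Phi\geq\tfrac12(1+1/\lambda)^{-\ell}.
\end{equation}

\emph{A fixed pair is rarely flagged.} Fix $b,y\in\cB$ with
$\norm{b}\geq\rho$. Set $\sigma=\norm{b-c}+\lambda\norm{b-y}>0$ and
\[
    X=\frac{R(\xi,b)-R(\xi,c)+\lambda\,[R(\xi,b)-R(\xi,y)]}{\sigma}.
\]
The pair is flagged exactly when the sample mean of $X$ is nonpositive. By
the fundamental theorem of calculus on the segments $[c,b]$ and $[y,b]$, the
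variable $X$ is an average of variables
$\langle u,\nabla_\beta R(\xi,\beta)\rangle$ with $\norm{u}=1$, taken with
respect to a deterministic probability measure. Jensen's inequality and
\eqref{eqn:moments} then give $\bbE|X|^p\leq2\,p!$.

The vector $b-c$ is a positive multiple of $c$, and $\norm{c}=t$. Strong
convexity and \eqref{eqn:basic} thus yield
\begin{align*}
    R(b)-R(c)&\geq t\norm{b-c}+\tfrac12\norm{b-c}^2\\
             &\geq t\norm{b-c}+\tfrac{\lambda}{2}(M+t)^2,\\
    R(b)-R(y)&\geq-M\norm{b-y}+\tfrac12\norm{b-y}^2\\
             &\geq t\norm{b-y}-\tfrac12(M+t)^2.
\end{align*}
The second line uses $\norm{b-c}\geq\rho-t$, and the fourth completes a
square. Adding $\lambda$ times the second estimate to the first shows that
$\bbE X\geq t$. By Lemma~\ref{lem:scalar}, the pair is flagged with
probability at most $e^{-mt^2/10}$.

Fubini's theorem now gives $\bbE\Phi\leq e^{-mt^2/10}$. Markov's inequality
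and \eqref{eqn:lower} prove \eqref{eqn:twopoint}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:erm}}
\label{ap:erm}

Write $q=\ell+\log(1/\delta)$ and $\zeta^2=q\log(m)/m$. We must show that
$\bbP(\Delta>4\zeta)\leq\delta$. Since $\Delta\leq M$, we may assume that
$\zeta<M/4=0.425$. Then $m/\log m=q/\zeta^2>9.3$, which forces $m\geq33$.

Apply Lemma~\ref{lem:twopoint} with $t=7\zeta/2<1.5$ and
$\lambda=\zeta^2/49$. The threshold in \eqref{eqn:twopoint} is at most
\[
    \zeta\left(\frac72+\frac{3.2}{7}+\frac{3.4\cdot0.425}{49}\right)<4\zeta.
\]
Let $A=\log(50/\zeta^2)>5.62$, so that $1+1/\lambda\leq e^A$. If $P$ denotes
the right-hand side of \eqref{eqn:twopoint}, then
\begin{align*}
    \log(P/\delta)
    &\leq\log(2/\delta)+\ell A-\tfrac{49}{40}\,q\log m\\
    &\leq q\log\frac{50}{q\,m^{9/40}\log m}-(A-2)\log2\\
    &\leq\frac{50}{e\,m^{9/40}\log m}-(A-2)\log2.
\end{align*}
Here we used $\ell=q-\log(1/\delta)$ with $\log(1/\delta)\geq\log2$, and then
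$\log w\leq w/e$. For $m\geq33$, the last denominator exceeds $20$, while
$(A-2)\log2>2.5$. Hence $P\leq\delta$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ap:main}

For every $x\in\cX$, condition (iii), the definition of $W_1$, and the
triangle inequality through $D_{\beta^*}(x)$ give
\begin{align*}
    |F_{\hat\beta}(x)-F(x)|
    &\leq L_z\,W_1(D_{\hat\beta}(x),D(x))\\
    &\leq L_z\bigl(\varepsilon\norm{\hat\beta-\beta^*}+\eta\bigr).
\end{align*}
On the event \eqref{eqn:erm}, which does not depend on $x$, this yields
\eqref{eqn:main}. \hfill$\Box$

\end{document}
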